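# Learning Higher Order Dependencies from MAP Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graph neural networks have been trained on random unary potentials labelled with their maximum a posteriori (MAP) assignments, with the dependency structure supplied by hand. We show that this structure can be learned from such data. We consider models on $n$ binary variables, possibly with packing constraints. The observed unary potentials are bounded, arbitrarily correlated scores plus independent Gaussian noise. Two variables are adjacent exactly when a one-dimensional density formed from their data has a jump.

Suppose that the model has bounded local influence and degree $D$, and that its potentials are multiples of $\gamma$. Then a histogram test finds every edge of average strength at least $\alpha$, and no false edge, in time $\tilde O(n^2)\,\mathrm{poly}(D,1/\gamma,1/\alpha)$. The bound does not otherwise depend on the order of the factors, which may be as large as $n$. If the labels are sampled from the model instead, the same task is as hard as learning parities with noise. We also prove that the dependence on influence and precision cannot be removed. For bounded degree, we recover the potentials as well.

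## 1 Introduction

Structured predictors work well when their structure matches the dependencies in the data. The Factor Graph Neural Network (FGNN) of Zhang, Wu and Lee [1, 2] can express higher order dependencies, but it has to be told where they are. The synthetic experiment in [1] draws random unary potentials and labels them with exact MAP assignments. In its first dataset, the remaining potentials are fixed and are never shown to the network. Agreement with the MAP assignment is 92.5% when the factors have the correct order 8, and 81.7% when they have order 4. This raises the question of whether the dependencies can be learned from the same data.

The theory of learning graphical models suggests that they cannot, at least at large order. Given independent samples from a model with factors of order $k$, the known general algorithms take time $n^{\Theta(k)}$ [4, 5]. A single such factor can encode a sparse parity with noise [6], so this cost is believed to be necessary.

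We show that MAP labels avoid this obstacle when the unary potentials $\theta_i$ are observed and contain independent Gaussian noise. To test a pair $i,j$, keep the examples in which variable $i$ has label 1, and form the histograms of $\theta_i+\theta_j$ and $\theta_i-\theta_j$. The pair is adjacent if and only if one of the two underlying densities has a jump. The test never looks at a third variable, so there is no search over subsets.

Our main result, Theorem 4, makes this quantitative. For models of bounded local influence, the test needs $\mathrm{poly}(D,R,1/\alpha)\log n$ examples. Here $D$ is the degree, $R$ bounds the number of values taken by the local field of a variable, and $\alpha$ is the average strength of the edges to be found. The theorem allows correlated inputs, hidden variables and hard budget constraints. It is polynomial on a family for which learning from sampled labels is as hard as learning noisy parities of arbitrary size. Information-theoretic lower bounds show that neither the influence bound nor the dependence on $R$ can be dropped.

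For unbounded degree we recover the dependency graph only. For bounded degree and bounded local fields we also recover the potentials, with no assumption on precision or edge strength. The learned model then reproduces the entire MAP assignment on a new input with high probability.

## 2 Background

### 2.1 Graphical Models and MAP Labels

A model on $x\in\{0,1\}^n$ assigns the score
$$F(x)=f(x)+\sum_i\theta_ix_i .$$
The function $f$, with $f(0)=0$, is the sum of the factor log-potentials. It is fixed and unknown. It may take the value $-\infty$, and $x$ is *feasible* if $f(x)$ is finite. We identify sets with their indicator vectors.

We assume that the unit vectors $e_i$ are feasible, and that changing a 1 to a 0 preserves feasibility. Budget factors, which limit the number of ones in their scope, have this property. A variable with $q$ labels can be encoded by $q-1$ indicators with a budget of one.

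An *example* is a pair $(\theta,x)$ with
$$\theta=\xi+\eta,\qquad x=\arg\max F .$$
The vector $\xi$ has an arbitrary unknown distribution with bounded support, and $\eta\sim N(0,I)$ is independent of $\xi$. Other noise levels reduce to this one by scaling. The maximizer is almost surely unique. The learner receives independent examples and does not see $\xi$.

**Dependency graph.** For feasible $y$ with $y_i=0$, the *local field* is $\partial_if(y)=f(y+e_i)-f(y)$. A *context* for $\{i,j\}$ is a vector $y$ with $y_i=y_j=0$ such that $y+e_i$ and $y+e_j$ are feasible. Its interaction is
$$\partial_{ij}f(y)=\partial_if(y+e_j)-\partial_if(y)\in\mathbb R\cup\{-\infty\}.$$
The dependency graph $G$ joins $i$ and $j$ if some context has nonzero interaction. Write $N(i)$ for the neighbors of $i$. Removing non-neighbors from $y$ one at a time shows that $\partial_if(y)$, finite or not, depends only on $y_{N(i)}$.

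Let $H(i)\subseteq N(i)$ consist of the other variables that lie with $i$ in a minimal infeasible set. Let $w_{ij}$ be the largest finite value of $|\partial_{ij}f|$, or 0 if there is none.

**Parameters.** The learner knows the following upper bounds.

- $D\ge1$ bounds the degree of $G$. One may always take $D=n$.
- $\lambda\ge1$ bounds every $|\xi_i|$ and every finite $|\partial_if(y)|$. Hence $w_{ij}\le2\lambda$.
- $\Lambda$ bounds $\sum_lw_{il}+|H(i)|\max_{l\in H(i)}w_{il}$ for every $i$. The second term is zero when there are no hard constraints.
- $R$ bounds the number of finite values of each $\partial_if$. One may take $R=2^D$. If the finite values of $f$ are multiples of $\gamma$, one may take $R=2\lambda/\gamma+1$.

By *bounded local influence* we mean $\lambda,\Lambda=O(1)$.

Put $\omega_{ij}(y)=\min\{1,|\partial_{ij}f(y)|\}$ if $y$ is a context, and $\omega_{ij}(y)=0$ otherwise. The *strength* of a pair is the average of this quantity over the labels:
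$$\alpha_{ij}=\mathbb E\,\omega_{ij}(x).$$
It is positive exactly on the edges of $G$, by Lemma 10.

### 2.2 Related Works

Bresler [3] learned bounded-degree Ising models from independent samples in nearly quadratic time. Klivans and Meka [4] and Hamilton, Koehler and Moitra [5] handle order $k$ in time $n^{O(k)}$.

The closest result to ours is that of Gaitonde, Moitra and Mossel [7]. They avoid the parity barrier by observing a trajectory of the Glauber dynamics. Their test is also pairwise and also tolerates hidden variables. Its running time is $\tilde O(n^2)$ times a factor that is exponential in $k$. We use a different kind of data, and our bound has no such factor when strength is measured by $\alpha_{ij}$. Random perturbations have also been used to learn juntas [8, 9]. In our setting the perturbation alone does not help, as Proposition 7 shows.

Sontag et al. [10] proved that, under conditions on the input distribution, single-variable optimality constraints identify the parameters of a structured predictor with given features. Our parameter estimates use those constraints. Meshi et al. [11] showed that learning even a tree structure from worst-case labelled data is NP-hard.

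The two-variable geometry in Section 3.1 is familiar from the economics of demand for bundles [12, 14]. Fox and Lazzati [13] study identification in such models. Tests for a discontinuity in a density are also standard [15]. Our contribution is to show that, after averaging over all other variables, the discontinuities mark exactly the edges and are large enough to detect. The proofs use an additive analogue of the stability of Bilu and Linial [16], and the winner-gap argument of Beier and Vöcking [17].

## 3 Learning from MAP Labels

We first describe the test and then analyze it. Finally, we use it to recover the potentials. All proofs are in the supplementary file.

### 3.1 The Jump Test

Fix a pair $i,j$ and all unary potentials other than $s=\theta_i$ and $t=\theta_j$. For $a,b\in\{0,1\}$ let
$$V_{ab}=\max\Big\{f(x)+\sum_{l\ne i,j}\theta_lx_l:\ x_i=a,\ x_j=b\Big\}.$$
Only $V_{11}$ can equal $-\infty$. Put
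$$A=V_{00}-V_{10},\qquad B=V_{00}-V_{01},\qquad J=V_{11}-V_{10}-V_{01}+V_{00}.$$
Up to a common constant, the four labelings of the pair have scores $0$, $s-A$, $t-B$ and $s+t-A-B+J$. So, apart from ties, $x_i=1$ if and only if
$$s>\tau(t):=A+(t-B)_+-(t-B+J)_+ .\tag{1}$$

Let $I$ be the open interval with endpoints $B$ and $B-J$. The function $\tau$ has slope $-\operatorname{sgn}J$ on $I$ and slope 0 elsewhere. If $J\neq0$ has sign $\sigma$, the decision boundary therefore contains a segment of the line $s+\sigma t=W^\sigma$, where
$$W^+=V_{00}-V_{11},\qquad W^-=V_{01}-V_{10}.$$

Non-adjacent variables can have $J\ne0$, because they interact through other variables. In that case the position $W^\sigma$ of the segment moves with the unary potential of a third variable, and averaging smooths it out. For adjacent variables, the segment stays at a fixed position with positive probability. The following test detects this difference.

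> **Algorithm 1: The jump test**
>
> **Data:** $m$ examples and a number $\kappa\in(0,1]$. Set $\delta=\kappa/(24D)$.
>
> For each pair $i<j$, each $\sigma\in\{+1,-1\}$ and each integer $r$, let $\hat p_r$ be the fraction of all examples that have $x_i=1$ and $\theta_i+\sigma\theta_j\in[r\delta,(r+1)\delta)$.
>
> **Result:** the pairs for which $\hat p_{r+1}-\hat p_{r-1}\ge\kappa\delta/2$ for some $\sigma$ and $r$.

Only nonempty bins need to be stored, so the algorithm uses $O(n^2m\log m)$ arithmetic operations.

### 3.2 The Jump Test Recovers the Dependency Graph

The proof has three steps. We first write the density behind each histogram as a Lipschitz function plus the distribution function of a non-negative measure. We then show that this measure has bounded density for a non-edge. Lastly, we show that it has a heavy atom for an edge.

Let $g$ be the standard normal density, and put $g_l(t)=g(t-\xi_l)$. Define
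$$\mu^\sigma(Y)=\mathbb E\Big[\mathbf 1\{\sigma J>0,\ W^\sigma\in Y\}\int_Ig_i(\tau(t))\,g_j(t)\,dt\Big],\tag{2}$$
where the expectation is over $\xi$ and the other unary potentials.

**Proposition 1.** *The measure $\Pr(x_i=1,\ \theta_i+\sigma\theta_j\in\cdot\,)$ has a density $\varphi^\sigma$ such that, for all $u<u'$,*
$$\big|\varphi^\sigma(u')-\varphi^\sigma(u)-\mu^\sigma([u,u'))\big|\le2(u'-u).$$

Attractive interactions contribute only to $\mu^+$, and repulsive ones only to $\mu^-$. They cannot cancel, as they do in the pairwise correlations of a parity factor.

**Proposition 2.** *If $\{i,j\}$ is not an edge, then $\mu^\sigma([u,u'))\le D(u'-u)$ for both signs and all $u<u'$.*

For an edge, we need all other labels to stay fixed while $x_i$ and $x_j$ change. Forcing each neighbor with a large unary potential would cost a factor exponential in $D$. We instead move each unary potential slightly toward the label that its variable already has. The cost then depends on the total influence and not on the number of neighbors.

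**Proposition 3.** *There is an absolute constant $C_0$ such that, for every edge $\{i,j\}$, one of $\mu^+$ and $\mu^-$ has an atom of mass at least*
$$\frac{\alpha_{ij}^2}{DR^2}\,e^{-C_0\lambda(\lambda+\Lambda)} .$$

Thus $\{i,j\}$ is an edge if and only if $\varphi^+$ or $\varphi^-$ has a jump. The quantitative form is our main result.

**Theorem 4.** *Consider the setting of Section 2.1, and let $\alpha,\rho\in(0,1)$. For a sufficiently large absolute constant $C$, put*
$$M=e^{C\lambda(\lambda+\Lambda)}(DR/\alpha)^C,\qquad \kappa=\frac{\alpha^2}{4DR^2}\,e^{-C_0\lambda(\lambda+\Lambda)} .$$
*Given $m\ge M\log(n/\rho)$ examples, with probability at least $1-\rho$, Algorithm 1 returns only edges of $G$ and returns every edge of strength at least $\alpha$.*

*The conclusion remains true under any combination of the following changes.*

1. *Some variables are hidden, and the conclusion is restricted to observed pairs.*
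2. *An adversary alters at most a $1/M$ fraction of the labels of each variable.*
3. *The labels are drawn with probability proportional to $e^{F(x)/T}$ for some $T\le1/M$, and strength is measured under these labels.*

Suppose that every edge has strength at least $\alpha$ and that the maximal factor scopes are the maximal cliques of $G$, as for sliding windows. Listing these cliques [19] then gives the maximal scopes, in time polynomial in $n$ and their number.

**Recovering the potentials.** On feasible vectors there is a unique expansion $f(x)=\sum_Sc_S\prod_{i\in S}x_i$, where $S$ ranges over the nonempty feasible sets. Let $D_0$ be a known bound on every $|H(i)|$, and put $K=(D+1)(D_0+1)$. The next theorem makes no assumption on $\Lambda$, $R$ or edge strength.

**Theorem 5.** *Let $\varepsilon,\rho\in(0,1)$. There is an algorithm that uses $m=e^{O(K\lambda^2)}\varepsilon^{-O(1)}\log(n/\rho)$ examples and time $O(n^2m\log m)$. With probability at least $1-\rho$, it finds all minimal infeasible sets and estimates every $c_S$ to within $\varepsilon$. Its estimates vanish unless $S$ is a clique of $G$.*

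*For $\varepsilon=\rho/(2^{D+1}n^2)$, a model with these properties has the same MAP assignment as $f$ on a new input with probability at least $1-\rho$.*

## 4 Examples and Lower Bounds

In this section we apply Theorem 4 to specific potentials, compare MAP labels with sampled labels, and show that the parameters of the theorem are needed.

### 4.1 Factors of Large Order

**Maxima of rank-1 tensors.** The FGNN construction in [1] uses the decomposition $\max_z\sum_{i\in s(c)}\log\phi_{ic}(x_i,z)$ of Kohli and Kumar [18], where $s(c)$ is the scope of factor $c$. Suppose that all entries $\log\phi_{ic}$ are multiples of $\gamma\le1$, that each variable lies in at most $\Delta$ factors, and that $|\xi_i|\le1$. Suppose also that each factor satisfies
$$\sum_{i\in s(c)}\max_z|\log\phi_{ic}(1,z)-\log\phi_{ic}(0,z)|\le1 .$$
We may then take $\lambda=\Delta$, $\Lambda=2\Delta$ and $D,R=O(\Delta/\gamma)$. Theorem 4 needs $e^{O(\Delta^2)}(\alpha\gamma)^{-O(1)}\log(n/\rho)$ examples, whatever the number of rank-1 terms.

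**Budget factors.** A model consisting only of budget factors has $\Lambda=0$ and $R=1$, however the scopes overlap. For example, take one factor of order $k$ with budget $\lfloor k/2\rfloor$, and let $\xi=0$. With probability $\Omega(k^{-1/2})$, both $\theta_i$ and $\theta_j$ are negative and exactly $\lfloor k/2\rfloor-1$ other potentials in the scope are positive. Every edge therefore has strength $\Omega(k^{-1/2})$, and $\mathrm{poly}(k)\log n$ examples suffice.

**Polynomials.** A lower bound on the coefficients of maximal monomials, as assumed in [4], gives a lower bound on strength.

**Proposition 6.** *Suppose that there are no hard constraints. Let $S$ be maximal among the sets with $c_S\ne0$, and let $|S|=k$. Then every pair in $S$ has strength at least $\min\{1,|c_S|\}\,e^{-O(k\lambda(\lambda+\Lambda))}$.*

### 4.2 Sampled Labels

For a set $S$ of size $k\ge2$, let $f(x)=\frac1k\prod_{i\in S}(2x_i-1)$. Draw $x'$ with probability proportional to $e^{f(x')}$, and set $\xi_i=x'_i-\frac12$.

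**Proposition 7.** *For these instances, $S$ can be recovered from MAP labels in time $\mathrm{poly}(k)\,\tilde O(n^2)$, for all $2\le k\le n$. If the labels are instead drawn with probability proportional to $e^{F(x)}$, then any algorithm that recovers $S$ also learns $(k-1)$-sparse parities on $n-1$ uniform bits with noise rate $1/4$. The reduction preserves the number of examples and takes linear time per example.*

The model and the input distribution are the same in both cases. Only the labelling rule changes.

### 4.3 Lower Bounds

Call a learner *successful* if, on every model with the given parameters, it meets the conclusion of Theorem 4 with probability at least $2/3$. The following bounds hold for learners with unlimited running time, even when $\xi=0$ and there are no hard constraints.

**Proposition 8.**

1. *For $\lambda\ge2$, $\Lambda=D=1$, $R=2$ and $\alpha=1/4$, a successful learner needs at least $\frac13e^{(\lambda-1)^2}$ examples. For degree $D$, estimating all $c_S$ to within $1/3$ with probability $2/3$ needs at least $\frac13e^{(D+1)(\lambda-1)^2/2}$ examples.*
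2. *For $\lambda\ge2$, an integer $k\ge2$, $\Lambda=3k\lambda$, $D=2k-1$, $R=4$ and $\alpha=1/4$, a successful learner needs at least $\frac16e^{k(\lambda-1)^2/2}$ examples.*
3. *For large $N$, there are parameters $\lambda=1$, $\Lambda=O(1)$, $D=N+1$, $\alpha=\Omega(1/N)$ and $R=2^{N+1}$ for which a successful learner needs $\Omega(\sqrt R)$ examples.*

So both terms of the exponent $\lambda(\lambda+\Lambda)$ are necessary up to constants, and some power of $R$ is necessary. In particular, without a bound on precision, bounded local influence does not make the graph learnable from polynomially many examples.

## 5 Conclusion

When unary potentials are observed and contain Gaussian noise, MAP labels reveal higher order dependencies through pairwise statistics. With bounded local influence, and with inverse-polynomial precision and edge strength, the dependency graph can be learned in polynomial time at any order.

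We have not shown how to learn the potentials at unbounded degree, or that gradient training of an FGNN finds the same structure. The test also relies on labels that are optimal, or very nearly so, for the observed potentials. It would be useful to know what can be learned from the output of a local search.

## References

[1] Z. Zhang, F. Wu, W. S. Lee. Factor graph neural network. arXiv:1906.00554, 2019.

[2] Z. Zhang, M. H. Dupty, F. Wu, J. Q. Shi, W. S. Lee. Factor graph neural networks. *JMLR* 24, 2023.

[3] G. Bresler. Efficiently learning Ising models on arbitrary graphs. *STOC*, 2015.

[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.

[5] L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.

[6] G. Bresler, D. Gamarnik, D. Shah. Structure learning of antiferromagnetic Ising models. *NeurIPS*, 2014.

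[7] J. Gaitonde, A. Moitra, E. Mossel. Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284, 2024.

[8] A. T. Kalai, A. Samorodnitsky, S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.

[9] G. Chandrasekaran, A. Klivans. Learning juntas under Markov random fields. Preprint, 2025.

[10] D. Sontag, O. Meshi, T. Jaakkola, A. Globerson. More data means less inference: a pseudo-max approach to structured learning. *NeurIPS*, 2010.

[11] O. Meshi, E. Eban, G. Elidan, A. Globerson. Learning max-margin tree predictors. *UAI*, 2013.

[12] M. Gentzkow. Valuing new goods in a model with complementarity: online newspapers. *American Economic Review* 97, 2007.

[13] J. T. Fox, N. Lazzati. A note on identification of discrete choice models for bundles and binary games. *Quantitative Economics* 8, 2017.

[14] E. Baldwin, P. Klemperer. Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica* 87, 2019.

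[15] J. McCrary. Manipulation of the running variable in the regression discontinuity design: a density test. *Journal of Econometrics* 142, 2008.

[16] Y. Bilu, N. Linial. Are stable instances easy? *Combinatorics, Probability and Computing* 21, 2012.

[17] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 2006.

[18] P. Kohli, M. P. Kumar. Energy minimization for linear envelope MRFs. *CVPR*, 2010.

[19] S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing* 6, 1977.

[20] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18, 1990.

---

# Supplementary File

## A Proof of Propositions and Theorems

We begin with two lemmas. The first is used for Propositions 3 and 6, and the second for Theorem 5.

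Given numbers $d_l\ge0$, call the MAP assignment $x$ *stable* if
$$F(x')<F(x)-\sum_{l:\,x'_l\ne x_l}d_l\qquad\text{for all }x'\ne x .$$

**Lemma 9.** *For any model and any function $\omega$ from assignments to $[0,1]$,*
$$\mathbb E\big[\omega(x)\mathbf 1\{x\text{ is stable}\}\big]\ge\big(\mathbb E\,\omega(x)\big)^2\exp\Big(-\sum_l(d_l+d_l^2)\Big).$$

*Proof.* Fix $\xi$ and an assignment $y$. Consider the set of $\theta$ for which $y$ is the unique maximizer, and translate it by $\theta_l\mapsto\theta_l+(2y_l-1)d_l$. At every translated point, $y$ is the maximizer and is stable. The translation multiplies the Gaussian density by at least
$$Z=\exp\Big(-\sum_l\big(d_l|\eta_l|+d_l^2/2\big)\Big).$$
Summing over $y$ and averaging over $\xi$ gives $\mathbb E[\omega(x)\mathbf 1\{x\text{ is stable}\}]\ge\mathbb E[\omega(x)Z]$.

By Cauchy–Schwarz and $\omega\le1$,
$$(\mathbb E\,\omega(x))^2\le\mathbb E[\omega(x)Z]\;\mathbb E[1/Z].$$
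Finally, $\mathbb Ee^{d|\eta_l|}=2e^{d^2/2}\Pr(\eta_l\le d)\le e^{d^2/2+d}$. Hence $\mathbb E[1/Z]\le\exp\sum_l(d_l+d_l^2)$. ∎

We use stability together with the following bound. Let $v$ be an assignment of a set $S$. Let $y,y'$ be assignments of the other variables such that $(v,y)$ and $(v,y')$ are feasible. Then
$$\big|[f(v,y')-f(0,y')]-[f(v,y)-f(0,y)]\big|\le\sum_{l:\,y_l\ne y'_l}\ \sum_{a\in S}v_aw_{al}.\tag{3}$$
To see this, move from $y$ down to $y\wedge y'$ and then up to $y'$, one coordinate at a time. Every vector on the way is feasible together with $v$. A step in coordinate $l$ changes the bracket by $\pm(\partial_lf(v,z)-\partial_lf(0,z))$ for some $z$. This is a sum of finite interactions, one for each $a$ with $v_a=1$.

**Lemma 10.** *Let $z$ be feasible and supported in a set $Q$, and let $Q'=Q\cup\bigcup_{l:z_l=1}H(l)$. Consider the event that, for every $l\in Q'$, we have $\theta_l>\lambda$ if $z_l=1$ and $\theta_l<-\lambda$ if $z_l=0$. This event has probability at least $e^{-O(\lambda^2|Q'|)}$ and implies $x_Q=z_Q$. If the condition is omitted for one variable $i$ with $z_i=1$, then $x$ and $z$ still agree on $Q\setminus\{i\}$.*

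*Proof.* Given $\xi$, the conditions are independent, and each has probability at least $\Pr(\eta_1>2\lambda)=e^{-O(\lambda^2)}$.

If $\theta_l<-\lambda$, then $x_l=0$, since otherwise removing $l$ would increase the score. Now suppose that $z_l=1$, $\theta_l>\lambda$ and $x_l=0$. A minimal infeasible subset of $x+e_l$ would contain $l$, and so would lie in $\{l\}\cup H(l)$. By the previous step it would be a subset of $z$, which is impossible. Thus $x+e_l$ is feasible and has a larger score, a contradiction. This argument does not use the condition for any other variable in the support of $z$. ∎

Below we use the bounds $g\le1/2$ and $\int|g(t+\ell)-g(t)|\,dt\le|\ell|$.

### Proof of Proposition 1

Condition on $\xi$ and the other unary potentials, and put $\psi(t)=\tau(t)+\sigma t$. By (1), the conditional density is
$$\varphi(u)=\int g_i(u-\sigma t)\,g_j(t)\,\mathbf 1\{\psi(t)<u\}\,dt .$$
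Let $I^\sigma=I$ if $\sigma J>0$, and let $I^\sigma=\emptyset$ otherwise. The function $\psi$ is monotone. It equals $W^\sigma$ on $I^\sigma$, and its slope has absolute value at least 1 elsewhere. With $\ell=u'-u$,
$$\begin{aligned}\varphi(u')-\varphi(u)={}&\int\big(g_i(u'-\sigma t)-g_i(u-\sigma t)\big)g_j(t)\,\mathbf 1\{\psi(t)<u\}\,dt\\
&+\int_{\mathbb R\setminus I^\sigma}g_i(u'-\sigma t)\,g_j(t)\,\mathbf 1\{u\le\psi(t)<u'\}\,dt\\
&+\mathbf 1\{u\le W^\sigma<u'\}\int_{I^\sigma}g_i(u'-\sigma t)\,g_j(t)\,dt .\end{aligned}$$

The first term has absolute value at most $\ell/2$. The second integrand is supported on a set of length at most $\ell$, so the second term lies in $[0,\ell/4]$. Replacing $u'$ by $W^\sigma$ inside the third integral changes the third term by at most $\ell/2$. It then equals the quantity averaged in (2), because $W^\sigma-\sigma t=\tau(t)$ on $I^\sigma$. Taking expectations completes the proof. ∎

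### Proof of Proposition 2

Put $b=1$ if $\sigma=+1$, and $b=0$ otherwise, so that $W^\sigma=V_{0,1-b}-V_{1b}$. Since the pair is not an edge, $e_i+e_j$ is feasible and both values are finite. Let $y$ and $y'$ be the almost surely unique assignments attaining $V_{1b}$ and $V_{0,1-b}$.

Suppose that $y$ and $y'$ agree on $N(i)$. Then $\partial_if(y-e_i)$ and $\partial_if(y')$ equal the same finite number $h$. Changing coordinate $i$ in each assignment gives
$$V_{0b}\ge V_{1b}-h,\qquad V_{1,1-b}\ge V_{0,1-b}+h .$$
Adding these inequalities gives $\sigma J\le0$. Hence $\sigma J>0$ implies that $y_l\ne y'_l$ for some $l\in N(i)$. Note that $l\ne j$.

Fix $l\in N(i)$, and condition on $\xi$ and on all potentials except $\theta_l$. Each of the two values is a constant plus $(\theta_l-c)_+$, for some breakpoint $c\in(-\infty,\infty]$. Its maximizer has label 1 at $l$ precisely above the breakpoint. So $y_l\ne y'_l$ only when $\theta_l$ lies between the two breakpoints. On that interval, $W^\sigma$ is affine in $\theta_l$ with slope $\pm1$. Therefore
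$$\Pr\big(y_l\ne y'_l,\ W^\sigma\in[u,u')\big)\le(u'-u)/2 .$$
Sum over $l\in N(i)$, and note that the integral in (2) is at most $1/2$. ∎

### Proof of Proposition 3

Let $y$ be the MAP assignment of the model restricted to $x_i=x_j=0$. It does not depend on $\theta_i$ or $\theta_j$. Whenever $\omega_{ij}(x)>0$ we have $x=y$, so $\mathbb E\,\omega_{ij}(y)\ge\alpha_{ij}$.

For $l\ne i,j$, set
$$d_l=w_{il}+w_{jl}+(w_{ij}+1/D)\,\mathbf 1\{j\in H(i),\ l\in H(i)\}.$$
Then $\sum_ld_l\le2\Lambda+1$ and $d_l\le7\lambda$. Lemma 9, applied to the restricted model, gives
$$\mathbb E\big[\omega_{ij}(y)\mathbf 1\{y\text{ is stable}\}\big]\ge\alpha_{ij}^2\,e^{-O(\lambda(\lambda+\Lambda))}.\tag{4}$$

Assume from now on that $y$ is stable and $\omega_{ij}(y)>0$. By stability and (3), the assignment $y+ae_i+be_j$ attains $V_{ab}$ whenever it is feasible. In particular,
$$A=-\partial_if(y),\qquad B=-\partial_jf(y).$$

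*Length of the segment.* If $y+e_i+e_j$ is feasible, then $J=\partial_{ij}f(y)$.

Otherwise, $y+e_i+e_j$ contains a minimal infeasible set. This set contains both $i$ and $j$, so $j\in H(i)$. Take any $y'$ with $y'_i=y'_j=0$ such that $y'+e_i+e_j$ is feasible. It omits a member of that set, so it differs from $y$ at some $l\in H(i)$. Let $\Sigma$ be the sum of $w_{il}+w_{jl}$ over the coordinates where $y$ and $y'$ differ. Stability gives
$$F(y')\le F(y)-\Sigma-w_{ij}-1/D .$$
By (3),
$$f(y'+e_i+e_j)-f(y')\le\partial_if(y')+\partial_jf(y')+w_{ij}\le\partial_if(y)+\partial_jf(y)+\Sigma+w_{ij}.$$
Adding the two bounds and maximizing over $y'$ gives $V_{11}\le V_{00}-A-B-1/D$. That is, $J\le-1/D$. This also holds if there is no such $y'$.

In both cases, $|J|\ge\omega_{ij}(y)/D$.

*Weight of the segment.* If $J<0$, then $\tau(B)=-\partial_if(y)$. If $J>0$, then $\tau(B)=-\partial_if(y+e_j)$. So $|B|\le\lambda$ and $|\tau(B)|\le\lambda$. Consider the part of $I$ within distance $\omega_{ij}(y)/D\le1$ of $B$. There we have $|t|\le\lambda+1$ and $|\tau(t)|\le\lambda+1$. The integral in (2) is therefore at least $g(3\lambda)^2\,\omega_{ij}(y)/D$.

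*Position of the segment.* If $J>0$, then $W^+=-\partial_jf(y)-\partial_if(y+e_j)$. If $J<0$, then $W^-=\partial_jf(y)-\partial_if(y)$. For each sign, the position lies in a set of at most $R^2$ numbers determined by $\partial_if$ and $\partial_jf$.

By (4), at most $2R^2$ atoms of $\mu^+$ and $\mu^-$ carry total mass at least $\alpha_{ij}^2\,g(3\lambda)^2e^{-O(\lambda(\lambda+\Lambda))}/D$. The heaviest of them has the stated mass. ∎

### Proof of Theorem 4

*MAP labels.* Let $p_r=\mathbb E\,\hat p_r$. Then
$$p_{r+1}-p_{r-1}=\int_{(r-1)\delta}^{r\delta}\big(\varphi^\sigma(u+2\delta)-\varphi^\sigma(u)\big)\,du .$$
For a non-edge, Propositions 1 and 2 bound this by $2(D+2)\delta^2\le\kappa\delta/4$.

For an edge of strength at least $\alpha/2$, Proposition 3 gives an atom of mass at least $\kappa$ in some bin $r$. Every interval $[u,u+2\delta)$ in the integral contains that bin. So the difference is at least $\delta(\kappa-4\delta)\ge3\kappa\delta/4$. The test is therefore correct whenever its statistics have error less than $\kappa\delta/4$.

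The Dvoretzky–Kiefer–Wolfowitz inequality [20] states that the empirical distribution function of $m$ independent copies of a real variable has uniform error greater than $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$. Apply it, with $\epsilon=\kappa\delta/64$, to the variable that equals $\arctan(\theta_i+\sigma\theta_j)$ if $x_i=1$ and equals 2 otherwise. Take a union bound over pairs and signs. Then $O(D^2\kappa^{-4}\log(n/\rho))$ examples give error at most $\kappa\delta/16$ in every statistic, with probability at least $1-\rho$. This number is at most $M\log(n/\rho)$ for large $C$.

*Hidden variables and altered labels.* The test for a pair reads only $\theta_i$, $\theta_j$ and $x_i$. Altering a $1/M$ fraction of the labels changes each statistic by at most $1/M\le\kappa\delta/16$.

*Positive temperature.* Fix a pair, and let $Q=N(i)\cup N(j)\cup\{i,j\}$. Condition on $\xi$ and the unary potentials outside $Q$. Define
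$$\tilde f(x_Q)=T\log\sum_{x_{Q^c}}\exp\Big(\frac{f(x)+\sum_{l\notin Q}\theta_lx_l}{T}\Big).$$
Let $\tilde x$ maximize $\tilde f(x_Q)+\theta_Q\cdot x_Q$. It is the most probable value of $x_Q$ given $\theta$.

A subset of $Q$ is feasible for $\tilde f$ if and only if it is feasible for $f$. Since $\partial_if$ and $\partial_jf$ depend only on $x_Q$, they factor out of the sum. Hence $\partial_i\tilde f=\partial_if$ and $\partial_j\tilde f=\partial_jf$.

The proofs of Propositions 1–3 use the bounds on $f$ only through these two local fields and the minimal infeasible sets containing $i$. The possible positions of the atoms do not depend on the conditioning. The three propositions therefore hold for the labels $\tilde x$, with the outside potentials averaged in the same way as $\xi$.

It remains to compare $\tilde x$ with $x_Q$. Given $\theta$, let $\pi_l$ be the probability of the less likely value of $x_l$. Then $\pi_l\le e^{-|\theta_l-c|/T}$ for some $c$ that depends only on the other potentials. So $\mathbb E\,\pi_l\le T$. The vector of individually most likely labels on $Q$ has probability at least $1-\sum_{l\in Q}\pi_l$, and $\tilde x$ is at least as likely. Consequently,
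$$\Pr(x_Q\ne\tilde x)\le(2D+2)T\le\min\{\alpha/2,\ \kappa\delta/16\}.$$
The function $\omega_{ij}$ depends only on $x_Q$. So strength at least $\alpha$ under $x$ gives strength at least $\alpha/2$ under $\tilde x$. The expected statistics for $x$ and $\tilde x$ differ by at most $\kappa\delta/16$.

The three errors sum to less than $\kappa\delta/4$. ∎

### Proof of Theorem 5

Put $\varepsilon'=\varepsilon/(D2^D)$. Call a pair *strong* if some context has $|\partial_{ij}f|\ge\varepsilon'$. All pairs within a minimal infeasible set are strong.

*The graph.* For a strong pair, restrict such a context to $Q=N(i)\cup N(j)$ and apply Lemma 10. This gives $\alpha_{ij}\ge\varepsilon'e^{-O(K\lambda^2)}$. Now use Theorem 4 with $\Lambda=4\lambda D$ and $R=2^D$. Within the stated bounds, and with probability at least $1-\rho/2$, we obtain a subgraph $\hat G$ of $G$ that contains all strong pairs. Write $\hat N(i)$ for its neighborhoods.

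*The local fields.* For $z$ supported in $\hat N(i)$, let $\hat h_i(z)$ be the largest value of $-\theta_i$ among the examples with $x_i=1$ and $x_{\hat N(i)}=z_{\hat N(i)}$. Set $\hat h_i(z)=-\infty$ if there is no such example. This always happens when $z+e_i$ is infeasible.

Every such example satisfies $-\theta_i\le\partial_if(x-e_i)$, by optimality. Removing from $x-e_i$ the ones outside $\hat N(i)$ changes the local field by at most $D\varepsilon'$. Thus
$$\hat h_i(z)\le\partial_if(z)+D\varepsilon' .$$

For the reverse bound, take any $z$ supported in $N(i)$ with $z+e_i$ feasible. Apply Lemma 10 to $z+e_i$ and $Q=N(i)\cup\{i\}$, replacing the condition on $\theta_i$ by
$$0<\theta_i+\partial_if(z)<\varepsilon' .$$
This event has probability at least $\varepsilon'e^{-O(K\lambda^2)}$. It forces $x_{N(i)}=z_{N(i)}$, and hence $x_i=1$. There are at most $n2^D$ such events, and they do not depend on $\hat G$. With probability at least $1-\rho/2$, each occurs in some example. Then $|\hat h_i(z)-\partial_if(z)|\le D\varepsilon'$ for every $z$ supported in $\hat N(i)$ with $z+e_i$ feasible.

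*The coefficients.* Let $S$ be a clique of $\hat G$, and choose $i\in S$. Then $S$ is feasible exactly when $\hat h_i(S\setminus\{i\})$ is finite. This identifies all minimal infeasible sets, since they are cliques of $\hat G$. For feasible $S$,
$$c_S=\sum_{S'\subseteq S\setminus\{i\}}(-1)^{|S|-1-|S'|}\,\partial_if(S').$$
Substituting $\hat h_i$ gives error at most $2^DD\varepsilon'=\varepsilon$.

For every other feasible $S$, use the estimate 0. Such a set contains a pair $\{i,j\}$ that is missing from $\hat G$, and $c_S$ is a signed sum of $2^{|S|-2}$ interactions of that pair. If $S$ is not a clique of $G$, choose the pair to be a non-edge, which gives $c_S=0$. Otherwise $|S|\le D+1$, and $|c_S|\le2^D\varepsilon'\le\varepsilon$. These steps take time $O(nmD)+n2^{O(D)}$, which is within the stated bound.

*Prediction.* The graph $G$ has at most $n2^D$ nonempty cliques. For $\varepsilon=\rho/(2^{D+1}n^2)$, the estimated score of every feasible assignment is therefore within $\rho/(2n)$ of its true score.

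For each $i$, the best scores with $x_i=1$ and with $x_i=0$ differ by $\theta_i$ plus a function of the other potentials. This difference has absolute value at most $\rho/n$ with probability at most $\rho/n$. So, with probability at least $1-\rho$, the MAP assignment beats every other assignment by more than $\rho/n$. It then also maximizes the estimated score. ∎

## B Additional Proofs for Examples and Lower Bounds

### Proof of Proposition 6

Let $y$ be the MAP assignment of the model restricted to $x_S=0$. For $l\notin S$, put $d_l=\min\{2\lambda,\sum_{a\in S}w_{al}\}$. Then $\sum_l d_l\le k\Lambda$. By Lemma 9 with $\omega=1$, the assignment $y$ is stable with probability at least $e^{-O(k\lambda\Lambda)}$.

Each step in the proof of (3) is also bounded by $2\lambda$. So a stable $y$ remains the unique best assignment outside $S$ for every value of $x_S$.

Let $i,j\in S$. By maximality of $S$, the coefficient $c_S$ is a signed sum of the values $\partial_{ij}f(y+z)$, where $z$ ranges over the subsets of $S\setminus\{i,j\}$. One of these values has magnitude at least $2^{-k}|c_S|$. Condition on $\xi$ and the potentials outside $S$. With probability at least $e^{-O(k\lambda^2)}$, the potentials in $S$ have magnitude greater than $\lambda$ and the signs that force this $z$. Then $x=y+z$, and the bound follows. ∎

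### Proof of Proposition 7

The graph is a clique on $S$. We may take $\lambda=1$, $\Lambda=4$, $R=2$ and $D=k-1$. Every interaction within $S$ has magnitude $4/k$. Also, $x_i=x_j=0$ whenever $\eta_i,\eta_j<-3/2$. So every edge has strength $\Omega(1/k)$, and Theorem 4 gives the first claim.

For the second claim, the conditional law of $x'$ given $\theta$ is proportional to
$$e^{f(x')}\exp\Big(-\tfrac12\sum_i\big(\theta_i-x'_i+\tfrac12\big)^2\Big)\ \propto\ e^{f(x')+\theta\cdot x'} .$$
Hence $(\theta,x')$ is itself an example with a sampled label, and it can be generated from $x'$ alone.

Suppose that $n\in S$, and write $x'$ in $\pm1$ notation. Its first $n-1$ coordinates are uniform. Its last coordinate is their parity on $S\setminus\{n\}$, flipped with probability $1/(1+e^{2/k})\in(1/4,1/2)$. Such a vector is obtained from a parity example with noise rate $1/4$ by adding independent label noise. ∎

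### Proof of Proposition 8, parts 1 and 2

Suppose that two models give different labels with probability at most $p$. Distinguishing them with success probability $2/3$ then requires at least $1/(3p)$ examples.

*Part 1.* On $k$ variables, compare $f=-\lambda\sum_ix_i$ with $f'=f+\prod_ix_i$. Their labels differ only if the label under $f'$ is all ones. This requires $\theta_i\ge\lambda-1$ for all $i$, so $p\le e^{-k(\lambda-1)^2/2}$. For $k=2$, the model $f$ has no edge, while $f'$ has an edge of strength at least $1/4$. Taking $k=D+1$ gives the bound for coefficients.

*Part 2.* Take two disjoint blocks of $k$ variables. Let $\chi_1,\chi_2\in\{0,1\}$ indicate even parity in the two blocks. Compare
$$f=(\lambda-1)(\chi_1+\chi_2),\qquad f'=f+\chi_1\chi_2 ,$$
ignoring additive constants. Both models satisfy the stated bounds.

Suppose that each block has a variable with $|\theta_l|<\lambda-1$. Then the MAP assignment of $f$ has $\chi_1=\chi_2=1$, since otherwise flipping such a variable would increase the score. It is therefore also the MAP assignment of $f'$. Thus $p\le2e^{-k(\lambda-1)^2/2}$.

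A pair $i,j$ from different blocks is a non-edge of $f$, and $|\partial_{ij}f'|=1$ everywhere. Flipping two labels in one block, together with the signs of their unary potentials, preserves the law of an example. So $(x_i,x_j)$ is uniform under $f'$, and the pair has strength $1/4$. ∎

### Proof of Proposition 8, part 3

We first construct two random tables, one with an interaction and one without, that a single maximization cannot tell apart. Write a $2\times2$ table as $L_{ab}=c-Aa-Bb+Jab$.

**Lemma 11.** *There are distributions $\nu_0$ and $\nu_1$ on tables, both with bounded support, with the following properties. Under $\nu_0$, always $J=0$. Under $\nu_1$, $|J|=1$ with positive probability. For almost every $(s,t)$, the maximizer and the maximum of $L_{ab}+sa+tb$ have the same joint law under $\nu_0$ and $\nu_1$.*

*Proof.* For a fixed table, let $\Psi(s,t)$ be the maximum. Restrict Lebesgue measure to the region where $(a,b)$ is the maximizer. Let $\Gamma_{ab}$ be its image in $\mathbb R^3$ under the lift $(s,t)\mapsto(s,t,\Psi(s,t))$. It suffices to make the averages of each $\Gamma_{ab}$ agree under the two distributions.

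Use coordinates $(s,t,v)$, and put $X_a=\partial_s+a\,\partial_v$ and $Y_b=\partial_t+b\,\partial_v$. For $J=\pm1$, let $\Pi$ be the uniform probability measure on the lift of the diagonal segment from Section 3.1. In the sense of distributions,
$$X_0\Gamma_{0b}+X_1\Gamma_{1b}=(2b-1)J\,\Pi,\qquad Y_0\Gamma_{a0}+Y_1\Gamma_{a1}=(2a-1)J\,\Pi .\tag{5}$$

To check the first identity, apply its left side to a test function $\phi$. The result is
$$-\int\frac{d}{ds}\,\phi\big(s,t,\Psi(s,t)\big)\,ds\,dt ,$$
taken over the region where the second label is $b$. For fixed $t$, this region is empty, the whole line, or a half-line ending on the segment. Only the half-lines contribute. For $b=1$, they extend to the right when $J=1$ and to the left when $J=-1$. For $b=0$ the directions are reversed. This gives the stated signs, and the second identity is symmetric.

Let $p$ and $r$ be uniform on $[0,1]$. Let $Z$ be an independent vector with a smooth, compactly supported density on $\mathbb R^3$. Define
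$$\nu_+:\ J=1,\ (A,B,c)=(1+p,\,1+p,\,p)+Z;\qquad \nu_-:\ J=-1,\ (A,B,c)=(r,\,1-r,\,0)+Z .$$
For $J=1$, the lifted segment joins $(A-1,B,c)$ to $(A,B-1,c)$. For $J=-1$, it joins $(A,B,c)$ to $(A+1,B+1,c+1)$. Under either distribution, the average of $\Pi$ is therefore the law of $(p+r,\,p+1-r,\,p)+Z$, with $p$ and $r$ independent.

Put $P_{ab}=\int\Gamma_{ab}\,d(\nu_++\nu_-)$. These are smooth functions, because of the convolution with the law of $Z$. The right sides of (5) cancel under this integration. Hence
$$q:=(-1)^{a+b}X_aY_bP_{ab}$$
does not depend on $(a,b)$.

The function $q=\partial_s\partial_tP_{00}$ has compact support. Indeed, $P_{00}$ vanishes for large $|v|$. It is locally constant in $s$ for large $|s|$, and locally constant in $t$ for large $|t|$.

For a table with $J=0$, each $\Gamma_{ab}$ is carried by a quadrant with apex $(A,B,c)$, and $(-1)^{a+b}X_aY_b\Gamma_{ab}$ is the unit mass at the apex. Integrate these tables against the signed density $q(A,B,c)$. The resulting smooth functions $P'_{ab}$ satisfy
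$$X_aY_b(P_{ab}-P'_{ab})=0 .$$
Both $P_{ab}$ and $P'_{ab}$ vanish when $(2a-1)s$ or $(2b-1)t$ is sufficiently negative. Integrating along $X_a$ and then along $Y_b$ gives $P_{ab}=P'_{ab}$.

Write $q=q^+-q^-$, and regard its positive and negative parts as measures on tables with $J=0$. The non-negative measures $q^+$ and $\nu_++\nu_-+q^-$ give the same integral of each $\Gamma_{ab}$. In particular, they have the same total mass. Normalizing them gives $\nu_0$ and $\nu_1$. ∎

Now take two variables $i,j$ with labels $a,b$, and $N$ further variables with labels $y$. Define
$$f(a,b,y)=L^y_{ab}/N ,$$
up to an additive constant. The $2^N$ tables $L^y$ are drawn independently, either all from $\nu_0$ or all from $\nu_1$. If $M_0$ bounds their entries, every local field has magnitude at most $2M_0/N$. So, for large $N$, the parameters $\lambda,\Lambda,D,R$ are as stated.

Under $\nu_0$, the pair $\{i,j\}$ is not an edge. Under $\nu_1$, with probability $1-o(1)$ a constant fraction of the tables have $|J|=1$. Consider the event that $\theta_i,\theta_j<-2M_0/N$ and that $|\theta_l|>2M_0/N$ for every other $l$. It has probability $\Omega(1)$. On this event the label is $(0,0,y)$ with $y$ uniform. Hence $\alpha_{ij}=\Omega(1/N)$ for all but an $o(1)$ fraction of the models drawn from $\nu_1$. A successful learner therefore distinguishes the two cases with advantage at least $1/3-o(1)$.

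In any example, $y$ lies in the subcube obtained by fixing $y_l=\mathbf 1\{\theta_l>0\}$ wherever $|\theta_l|>2M_0/N$. The subcubes of two independent examples intersect with probability
$$\big(1/2+O(1/N)\big)^N=O(2^{-N}).$$

Condition on the unary potentials of $m$ examples whose subcubes are pairwise disjoint. Each label is determined by the maximizers and maxima of the tables in its subcube, all evaluated at the single point $(s,t)=(N\theta_i,N\theta_j)$ of that example. No table is used twice. By Lemma 11, the labels have the same joint law in both cases.

The total variation distance between the two laws of the data is thus $O(m^22^{-N})$. It follows that $m=\Omega(2^{N/2})=\Omega(\sqrt R)$. ∎
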